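# Source Coherence and Spurious Local Minima in Simultaneous Blind Deconvolution and Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far the favorable geometry of the tensor surrogate for simultaneous blind deconvolution and phase retrieval (BDPR) carries over to the original problem with a nonnegative source. The relevant parameter is the degree of coherence $\mu^\star$, which equals $\|s\|_2^2/\|s\|_1^2$ for a single blur kernel $s$. When the source subspace has dimension $K=1$, the critical value for the population risk is exactly $1/2$. Above it, every second-order critical point is the ground truth, for every field and every admissible mask law with at least the Gaussian fourth moment. For each $\mu^\star\in(1/4,1/2)$, some source, field and such mask law produce a spurious local minimum. If the amplitude of the field is known, the threshold is sharp for each mask law separately. For $K=2$ no degree of coherence suffices: with a point source and a suitable subspace, the population risk can have $2^{N/3}$ disjoint tori of spurious local minima, where $N$ is the signal length. For Gaussian masks and a field of constant modulus, a four-pixel blur creates a spurious local minimum with high probability once there are $\mathrm{polylog}(N)$ masks. Finally, the structured operator has rank-two restricted isometry constant at least $1/2$, outside the range of the guarantees for the surrogate.

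**Keywords:** Blind deconvolution, Phase retrieval, Partial coherence, Spurious local minima, Synchronization

## 1 Introduction

An imaging system with an extended light source loses information in two ways. The detector discards the phase of the field, and the source blurs the intensity that remains. Undoing both losses is the problem of simultaneous blind deconvolution and phase retrieval (BDPR).

Li et al. [1] wrote this problem as the recovery of a rank-one tensor. Liang et al. [2] replaced the resulting structured operator by a tensor sensing surrogate, whose population risk has no spurious local minimum. They proved local linear convergence of Riemannian gradient descent under a tensor restricted isometry property (TRIP) with $\delta_2<9/20$. They left two questions open: whether the structured operator satisfies TRIP, and what the landscape of the original problem is. Ahmed et al. [3] gave a convex method for a different model, in which the convolution precedes the loss of phase.

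More is known about the two problems separately. Sun et al. [4] proved that Gaussian phase retrieval has a benign landscape, and McRae [5] gave criteria that avoid restricted isometry. Cai et al. [6] obtained a benign overparameterized landscape for coded diffraction patterns. These results concern unblurred intensities. In sparse blind deconvolution, Zhang et al. [7] located local minima near shifted truncations of the kernel.

Our analysis also draws on the Kuramoto model of coupled oscillators. Wiley et al. [8] determined when twisted states on circulant networks are stable, and Ling et al. [9] treated synchronization as a landscape question. Rakoto Endor and Waldspurger [10] excluded spurious states when the Laplacian has condition number below 2. McRae [11] allowed a diagonal preconditioner in this criterion.

In this work we address both questions of [2] for nonnegative sources. The main results are the following.

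- **Benign geometry above coherence $1/2$.** For $K=1$ and masks with at least the Gaussian fourth moment, the population risk is benign for every field. With known amplitude, a version holds for every $K$ on a cone of source coefficients (Theorem 4.1). The proof uses a new synchronization criterion that allows arbitrarily large condition numbers.
- **The value $1/2$ cannot be lowered.** Tilted copies of the field are spurious local minima at coherence arbitrarily close to $1/2$. This holds for every mask law when the amplitude is known, and for suitable mask laws when it is not (Theorem 4.2).
- **One more source parameter removes the threshold.** For $K=2$, even a point source can give exponentially many spurious local minima of the population risk (Theorem 4.4).
- **Finite designs.** The structured operator has $\delta_2\ge1/2$ for all masks (Theorem 5.1). Two of our examples persist with $\mathrm{polylog}(N)$ random masks (Theorem 5.3). Another uses $N$ chirps and a source dilated with the detector position (Theorem 5.4).

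**Notation:** Vectors are indexed by $\mathbb Z_N$, with standard basis $e_n$. We set $\omega=e^{2\pi\mathrm j/N}$ and $\hat v(p)=(Fv)(p)=\sum_nv(n)\omega^{-pn}$. The Hadamard product is $\odot$, circular convolution is $\circledast$, and $|x|$ and $\bar x$ are taken entrywise. The identity is $\mathrm{Id}$, the all-ones vector is $\mathbf 1$, and $(S_qv)(n)=v(n-q)$. Unmarked norms are Euclidean or spectral.

## 2 Preliminaries

A *second-order critical point* (SOCP) of a function on a manifold has zero gradient and positive semidefinite Hessian. A landscape is *benign* if every SOCP is a global minimizer. A local minimizer that is not global is *spurious*.

Our losses are invariant under $x\mapsto e^{\mathrm j\theta}x$, and we identify points that differ by this global phase. A local minimizer is *nondegenerate* if its Hessian is positive definite after this identification. A vector is *flat* if all its entries have modulus $N^{-1/2}$.

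## 3 Problem Formulation

In the model of [1, 2], a unit vector $x^\star\in\mathbb C^N$ and a source $s^\star=Bh^\star$ produce the images

$$y_i=|F(x^\star\odot d_i)|^2\circledast(P_iBh^\star),\qquad i=1,\dots,I.\tag{1}$$

The masks $d_i\in\mathbb C^N$ and the real matrices $P_i\in\mathbb R^{N\times N}$ and $B\in\mathbb R^{N\times K}$ are known. Write $k_i=P_iBh$ and $k_i^\star=P_iBh^\star$. Since a source is an intensity distribution, **we assume throughout that the kernels $k_i^\star$ are nonnegative and not all zero.** This excludes the signed Gaussian kernels in the experiments of [2].

With $m=NI$, the loss is

$$g(x,h)=\frac1m\sum_{i=1}^I\big\||F(x\odot d_i)|^2\circledast k_i-y_i\big\|^2 .\tag{2}$$

As in [2], we minimize over $\mathbb S\times\mathbb R^K$, where $\mathbb S$ is the unit sphere of $\mathbb C^N$. We also consider the known-amplitude problem, in which $\mathbb S$ is replaced by $\mathbb T=\{x:|x|=|x^\star|\}$.

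Let $\Gamma_k(n,n')=\sum_\ell k(\ell)\omega^{\ell(n-n')}$. Expanding (1) gives $y=\mathcal A(x^\star x^{\star H}\circ h^\star)$, where $\circ$ is the outer product and

$$\mathcal A(X\circ h)_{i,a}=\sum_{n,n'}X(n,n')\,\Gamma_{k_i}(n,n')\,d_i(n)\overline{d_i(n')}\,\omega^{-a(n-n')}.\tag{3}$$

Up to the convention for conjugation, this is the structured operator of [2].

An *admissible mask law* is the law of a subgaussian variable $d$ with $\mathbb Ed=\mathbb Ed^2=0$ and $\mathbb E|d|^2=1$. Random masks have i.i.d. entries with such a law, and we write $\beta=\mathbb E|d|^4$. Complex Gaussian masks have $\beta=2$. Every $\beta\ge1$ is realized by a uniform phase of modulus $\sqrt\beta$ that is kept with probability $1/\beta$ and set to zero otherwise.

Finally, define

$$\rho_h(p)=\frac1I\sum_{i,\ell}k_i(\ell)k_i^\star(\ell+p),\qquad r_h(p)=\frac1I\sum_{i,\ell}k_i(\ell)k_i(\ell+p),$$

and let $\bar\rho_h$ and $\bar r_h$ be their sums over $p$. The *degree of coherence* is

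$$\mu^\star=\frac{r_{h^\star}(0)}{\bar r_{h^\star}}=\frac{\sum_i\|k_i^\star\|_2^2}{\sum_i\|k_i^\star\|_1^2}\in(0,1].$$

A point source has $\mu^\star=1$, and a uniform blur over $M$ pixels has $\mu^\star=1/M$.

## 4 Population Risk

We first study $f=\mathbb Eg$, the average of (2) over random masks. The following formula adds blur to the usual moment computation for coded diffraction [12]. It is proved in Appendix A.

**Lemma 4.1.** *Let $J_i=xx^H\odot\Gamma_{k_i}-x^\star x^{\star H}\odot\Gamma_{k_i^\star}$. Then*

$$f(x,h)=\frac1I\sum_i\Big(\|J_i\|_F^2+|\operatorname{tr}J_i|^2+(\beta-2)\sum_n|J_i(n,n)|^2\Big).\tag{4}$$

*Equivalently, with $\xi=x\odot\overline{x^\star}$,*

$$\begin{aligned}f(x,h)={}&\sum_pr_h(p)\big|\widehat{|x|^2}(p)\big|^2-2\sum_p\rho_h(p)|\hat\xi(p)|^2\\&+\bar r_h\big(\|x\|^4+(\beta-2)\|x\|_4^4\big)-2\bar\rho_h\big(\|x\|^2+(\beta-2)\|\xi\|^2\big)+\mathrm{const}.\end{aligned}\tag{5}$$

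The phases of $x$ enter only through the second sum in (5), which is a Kuramoto energy when $\rho_h$ is even.

### 4.1 Global Geometry

The amplitudes of $x$ and $x^\star$ act as arbitrary vertex weights in this energy. We therefore need a criterion that does not depend on those weights.

**Lemma 4.2 (Synchronization).** *Let $W$ be real symmetric with unit diagonal, and suppose $W\succeq\mu\mathbf 1\mathbf 1^\top$ for some $\mu>1/2$. Let $A=W\odot aa^\top$, where $a$ has positive entries. Then every SOCP of $-u^HAu$ on $\{u:|u|=\mathbf 1\}$ is a constant vector.*

For circulant $W$ of odd order and constant $a$, this also follows from [10]. The general case is not covered by the criteria of [10, 11]. For example, take $W=\mu\mathbf 1\mathbf 1^\top+(1-\mu)\sigma\sigma^\top$ with $\sigma=(1,1,-1,-1)^\top$. Its two clusters decouple as $\mu\downarrow1/2$, and the condition number of the Laplacian diverges under every diagonal preconditioner.

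**Theorem 4.1 (Benign geometry above $1/2$).** *Let $x^\star$ be any unit vector.*

1. *If $K=1$, $\beta\ge2$ and $\mu^\star>1/2$, then $(x^\star,h^\star)$ is the only SOCP of $f$ on $\mathbb S\times\mathbb R$.*
2. *Let $K$ and $\beta$ be arbitrary. An SOCP $(x,h)$ of $f$ on $\mathbb T\times\mathbb R^K$ is a global minimizer if $\rho_h$ is even, nonnegative, and satisfies $\rho_h(0)>\bar\rho_h/2$. In particular, $f$ is benign on $\mathbb T\times\mathbb R$ if $K=1$ and $\mu^\star>1/2$.*

Both results are proved in Appendix B. The conditions in part 2 define a convex cone of coefficients $h$ and do not restrict $x$. Evenness holds when the kernels are even, and also when the detector positions come in pairs with mirror-image kernels.

### 4.2 Local Geometry

Our spurious minimizers are the tilted fields

$$x_q(n)=\omega^{qn}x^\star(n).$$

A tilt shifts every image by $q$ pixels, whatever the masks are. Yet for flat $x^\star$ and $q\ne0$, the field $x_q$ is orthogonal to $x^\star$. Tilts correspond to the twisted states of [8]. The next lemma extends their stability test to include the amplitude and the source.

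**Lemma 4.3.** *Let $x^\star$ be flat, and put*

$$\gamma=1+\frac{\beta-2}N,\qquad D_p=\rho_h(q)-\rho_h(q+p),\qquad\kappa_p=r_h(p)+\frac{\beta-2}N\bar r_h .$$

*For $x\in\mathbb S$, write $x(n)=x_q(n)\sum_pc_p\omega^{pn}$. Then*

$$f(x,h)=f(x_q,h)+\sum_{p\ne0}\Big(2D_p|c_p|^2+\kappa_p\big|\widehat{|x|^2}(p)\big|^2\Big),\tag{6}$$

$$f(x_q,h)=\frac1I\sum_i\Big(\|S_qk_i-k_i^\star\|^2+\gamma\,\big(\mathbf 1^\top(k_i-k_i^\star)\big)^2\Big).\tag{7}$$

*Suppose $h$ is the unique minimizer of (7). Then $(x_q,h)$ is a nondegenerate local minimizer on $\mathbb T\times\mathbb R^K$ if $D_p+D_{-p}>0$ for all $p\neq0$. It is one on $\mathbb S\times\mathbb R^K$ if*

$$H_p=\begin{pmatrix}D_p+\kappa_p&\kappa_p\\\kappa_p&D_{-p}+\kappa_p\end{pmatrix}\succ0\quad\text{for all }p\ne0.$$

The proof is in Appendix C. We apply the lemma to the four-pixel sources

$$s^\star=\frac{e_0+be_1+be_2+e_3}{2+2b},\qquad\mu^\star=\frac{1+b^2}{2(1+b)^2},\qquad b>1.\tag{8}$$

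As $b$ varies, $\mu^\star$ takes every value in $(1/4,1/2)$.

**Theorem 4.2 (Sharpness of $1/2$).** *Let $K=1$ and $P_i=\mathrm{Id}$, with $s^\star$ as in (8). In each case below, the ground truth is the only global minimizer of $f$, and $(x_1,h_1)$ is a nondegenerate spurious local minimizer for some $h_1$.*

1. *On $\mathbb T\times\mathbb R$: $N\ge7$, $x^\star$ is flat, and $b>1$ and $\beta\ge1$ are arbitrary.*
2. *On $\mathbb S\times\mathbb R$: $N$ is divisible by 7, $|x^\star(n)|=7^{-1/2}$ at the multiples of $N/7$, $b>1$, and $\beta\ge2b+2/(b-1)$.*
3. *On $\mathbb S\times\mathbb R$: $N\ge7$, $x^\star$ is flat, $\beta\ge2$, and $b=3$, so that $\mu^\star=5/16$.*

Cases 1 and 2 show that the constant $1/2$ is optimal in both parts of Theorem 4.1. Case 3 includes Gaussian masks. Wider sources give more spurious minima, and the next result allows arbitrary $P_i$.

**Theorem 4.3 (Short coherence length).** *Let $K=1$ and $\beta\ge2$, and let $x^\star$ be flat. Suppose that $w(\ell)=\frac1I\sum_i|\hat k_i^\star(\ell)|^2$ vanishes for $L<|\ell|\le N/2$, and that $w(1)>0$. Then for each integer $q$ with $0<|q|<N/(8L)$, some $(x_q,h_q)$ is a nondegenerate spurious local minimizer of $f$ on $\mathbb S\times\mathbb R$.*

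Fejér kernels of different widths are one example. Theorems 4.2 and 4.3 are proved in Appendix D.

### 4.3 Extension to an Unknown Source Shape

Part 2 of Theorem 4.1 places a condition on the candidate source. For $K=2$, it cannot be replaced by a lower bound on $\mu^\star$, even when the columns of $B$ are orthogonal, even and nonnegative.

**Theorem 4.4 (No threshold for $K=2$).** *Let $P_i=\mathrm{Id}$ and $\beta\ge2$, and let $x^\star$ be flat. Take $B=[e_0\ \ u]$ and $s^\star=e_0$, so that $\mu^\star=1$. The following hold on both $\mathbb S\times\mathbb R^2$ and $\mathbb T\times\mathbb R^2$.*

1. *If $N\ge5$ and $u=(e_1+e_{-1})/2$, then $(x_1,(0,1))$ is a nondegenerate spurious local minimizer of $f$.*
2. *If $3\mid N$ and $u$ is the uniform probability vector on $\{n:3\nmid n\}$, then $f$ has $2^{N/3}$ disjoint tori of spurious local minimizers. It is constant on each torus and strictly larger at all other nearby points.*

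The proof is in Appendix E. For the same data, deleting the column $u$ makes the landscape benign by Theorem 4.1.

## 5 Structured Tensor Sensing

We now turn to finitely many measurements. Following [2], $\mathcal A$ satisfies TRIP with constant $\delta_2$ if

$$(1-\delta_2)\|\mathcal T\|_F^2\le\lambda\|\mathcal A(\mathcal T)\|^2\le(1+\delta_2)\|\mathcal T\|_F^2$$

for all real tensors $\mathcal T$ of CP rank at most two. We allow any normalization $\lambda>0$.

**Theorem 5.1 (Lower bound on the TRIP constant).** *Let $N\ge2$ and let the kernels $k_i^\star$ be nonnegative. For any masks and any $I$ and $K$, the operator (3) has $\delta_2\ge1/2$. If the $P_i$ are all equal, then $\delta_2\ge1/(1+\mu^\star)$.*

The hypotheses $\delta_2<9/20$ and $\delta_2<2/5$ of [2] therefore never hold for this operator with nonnegative kernels. The proof, in Appendix F, is elementary. It is known that positivity limits the conditioning of sensing operators; see [5] and the recent study of Sun and Xu [14].

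### 5.1 Random Masks

The population results pass to $g$ without TRIP.

**Theorem 5.2 (Many masks).** *Fix $N$ and the ground truth. Let $P_i$ be periodic in $i$, with $f$ computed over one period. Almost surely, for all sufficiently large $I$:*

1. *Under the hypotheses of Theorem 4.1(1), the ground truth is the only SOCP of $g$.*
2. *Under those of Theorems 4.2–4.4, $g$ has a spurious local minimizer in any prescribed neighborhood of each listed minimizer or torus.*

For two of the examples, polylogarithmically many masks are enough.

**Theorem 5.3 (Few masks).** *Assume the setting of Theorem 4.2(3) or Theorem 4.4(1). There is a constant $C$, depending only on the mask law, with the following property. If $I\ge(\log N)^C$, then with probability at least $1-I^{-1/12}$, $g$ has a spurious local minimizer $(x,h)$ on $\mathbb S\times\mathbb R^K$ with $|\langle x,x^\star\rangle|\le I^{-1/3}$.*

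The proofs are in Appendices G and H. The second discards a small set of large measurements using a bound that is uniform over row subsets. Cai et al. [6] use this device for unblurred patterns.

### 5.2 Extension to Chirp Masks

In the defocus model of [1, 2], the masks are chirps and $P_i$ rescales the source. We use the discrete versions of both.

**Theorem 5.4 (Chirps).** *Let $N$ be an odd prime, $I=N$, and $d_i(n)=\omega^{in^2}$.*

1. *If the $P_i$ are all equal, then $g$ equals (4) with $\beta=1$. Hence Theorems 4.1(2) and 4.2(1) hold for $g$ itself.*
2. *Let $P_ie_n=e_{in}$, $K=1$ and $x^\star(n)=\omega^{n^2}/\sqrt N$, with $s^\star$ given by (8) for $b=3$. For all sufficiently large primes $N$, the ground truth is the only global minimizer of $g$ on $\mathbb S\times\mathbb R$, and there is a nondegenerate spurious local minimizer with $x\perp x^\star$.*

Part 1 reflects the classical fact that chirps form mutually unbiased bases [16]. The proof is in Appendix I.

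## 6 Conclusion

For nonnegative sources and $K=1$, coherence $1/2$ is the sharp threshold for a benign population landscape. This holds uniformly over mask laws with $\beta\ge2$, and for each mask law when the amplitude is known. For $K=2$, coherence alone gives no such guarantee. The TRIP conditions of [2] fail for every design with nonnegative kernels.

Several questions remain. For Gaussian masks and unknown amplitude, we only place the threshold in $[5/16,1/2]$. Theorem 5.2(1) gives no explicit number of masks. Our examples use the periodicity of (1), and they do not rule out convergence from a good initialization.

## Appendix A. Proof of Lemma 4.1

By (3), the residual at $(i,a)$ is $\sum_{n,n'}J_i(n,n')\zeta_n\bar\zeta_{n'}$, where $\zeta_n=d_i(n)\omega^{-an}$. The moment assumptions give

$$\mathbb E\,\zeta_n\bar\zeta_{n'}\bar\zeta_\ell\zeta_{\ell'}=1_{\{n=n',\,\ell=\ell'\}}+1_{\{n=\ell,\,n'=\ell'\}}+(\beta-2)1_{\{n=n'=\ell=\ell'\}}.$$

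This proves (4). To obtain (5), expand the squares and use

$$\frac1I\sum_i\Gamma_{k_i}(n,n')\overline{\Gamma_{k_i^\star}(n,n')}=\sum_p\rho_h(p)\omega^{-p(n-n')},$$

together with the same identity for $r_h$. ∎

## Appendix B. Proofs of Lemma 4.2 and Theorem 4.1

**Proof of Lemma 4.2.** The matrix $W-\mu\mathbf 1\mathbf 1^\top$ is positive semidefinite with diagonal $1-\mu$. Hence every entry of $W$ is at least $2\mu-1>0$.

Let $u$ be an SOCP. Put $Z=\operatorname{Re}(uu^H)$ and $\Lambda=\operatorname{diag}((A\odot Z)\mathbf 1)$. Differentiating along $u(n)e^{\mathrm j\theta_n}$ gives

$$Au=\Lambda u,\qquad\Lambda\succeq A\odot Z.\tag{9}$$

In particular $\Lambda(n,n)\ge a(n)^2>0$. Define

$$\eta=\Lambda^{-1/2}a,\qquad S=\Lambda^{-1/2}A\Lambda^{-1/2},\qquad T=\operatorname{tr}S=\|\eta\|^2 .$$

Then $S\succeq\mu\eta\eta^\top$. By (9) and the Schur product theorem,

$$\mathrm{Id}\succeq S\odot Z\succeq\mu\,\eta\eta^\top\odot Z.$$

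The last matrix has rank at most two and trace $\mu T$. Thus $\mu T\le2$, and so $T<4$.

Suppose that $\operatorname{Re}u$ and $\operatorname{Im}u$ are linearly independent. By (9), 1 is then an eigenvalue of $S\succeq0$ of multiplicity at least two, so $T\ge2$. Also $\lambda_{\max}(S)\ge\mu T>T/2\ge1$, so the largest eigenvalue is a third one. Therefore $T>T/2+2$, which contradicts $T<4$.

It follows that $u$ is a unimodular multiple of a sign vector $\sigma$. Testing the second condition in (9) on $\sigma$ gives

$$\sum_{n,n'}A(n,n')\,\sigma_n\sigma_{n'}(\sigma_n-\sigma_{n'})^2\ge0.$$

Every pair with $\sigma_n\ne\sigma_{n'}$ contributes a negative term, and the other pairs contribute zero. Hence $\sigma$ is constant. ∎

**Proof of Theorem 4.1(2).** Set $W(n,n')=\bar\rho_h^{-1}\sum_p\rho_h(p)\omega^{-p(n-n')}$. This matrix has unit diagonal, and it is real symmetric because $\rho_h$ is even. Since $\rho_h\ge0$, we have $W\succeq(\rho_h(0)/\bar\rho_h)\mathbf 1\mathbf 1^\top$.

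The phase-dependent part of (5) is $-2\bar\rho_h\,\xi^HW\xi$. Apply Lemma 4.2 on the support of $\xi$, with $a=|\xi|$. It shows that the nonzero entries of $\xi$ have a common phase. On $\mathbb T$, this means $x=x^\star$. The function $f(x^\star,\cdot)$ is a convex quadratic with minimum zero, and $h$ is critical for it. Thus $f(x,h)=0$.

When $K=1$, we rescale so that $h^\star=1$ and $\bar r_{h^\star}=1$, and write $r=r_{h^\star}$. We keep this normalization in later proofs. Then $\rho_h=hr$ and $r_h=h^2r$, where $r$ is even and nonnegative with $r(0)=\mu^\star$. By (5), $f=h^2Q_2(x)-2hQ_1(x)+\mathrm{const}$ on $\mathbb S$, with $Q_2\ge r(0)$ and

$$Q_1=\sum_pr(p)|\hat\xi(p)|^2+1+(\beta-2)\|\xi\|^2 .$$

This is positive if $\|\xi\|<1$. If $\|\xi\|=1$, then $\xi$ has one nonzero entry and $Q_1=\beta>0$. So every critical point has $h=Q_1/Q_2>0$, and the conditions on $\rho_h$ hold when $\mu^\star>1/2$. ∎

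**Proof of Theorem 4.1(1).** For $h>0$, the change of variables $z=\sqrt h\,x$ turns (5) into

$$\phi(z)=\pi^\top V\pi-2z^HMz+\mathrm{const},\qquad\pi=|z|^2,$$

where

$$V=W+\mathbf 1\mathbf 1^\top+(\beta-2)\mathrm{Id}\succeq0,\qquad M=W\odot x^\star x^{\star H}+\mathrm{Id}+(\beta-2)\operatorname{diag}|x^\star|^2 .$$

Put $L=\operatorname{diag}(V\pi)-M$. For any $z'$, with $\pi'=|z'|^2$, and for any value of $\mu^\star$,

$$\phi(z')-\phi(z)=(\pi'-\pi)^\top V(\pi'-\pi)+2z'^HLz'-2z^HLz.\tag{10}$$

Rotating each coordinate of $x$ and $x^\star$ by the same phase, we may assume $x^\star\ge0$. Then $L$ is real. Let $z$ be an SOCP. By the argument in part 2, its nonzero entries on the support of $x^\star$ share a phase. The phases of its other entries do not affect $\phi$. We may therefore assume $z\ge0$.

We finish with the rank-deficiency argument for factorized semidefinite programs [13]. By (10), criticality gives $Lz=0$. For real $\theta$, it follows that

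$$\phi(z+\mathrm j\epsilon\theta)-\phi(z)=2\epsilon^2\theta^\top L\theta+O(\epsilon^4).$$

Hence $L\succeq0$, and (10) shows that $z$ is a global minimizer. Finally, the entries of $W$ are at least $2\mu^\star-1$, so (4) gives

$$f(x,h)\ge(2\mu^\star-1)\|hxx^H-x^\star x^{\star H}\|_F^2.\tag{11}$$

The only global minimizer is thus the ground truth. ∎

## Appendix C. Proof of Lemma 4.3

We have $\hat\xi(q+p)=c_p$ and $\sum_p|c_p|^2=1$. Moreover,

$$\|\xi\|^2=\frac1N,\qquad\widehat{|x|^2}(p)=\sum_\ell c_{\ell+p}\bar c_\ell,\qquad\|x\|_4^4=\frac1N\sum_p\big|\widehat{|x|^2}(p)\big|^2 .$$

Substitution in (5) gives (6), with $f(x_q,h)=r_h(0)-2\rho_h(q)+\gamma(\bar r_h-2\bar\rho_h)+\mathrm{const}$. The constant is fixed by $f(x^\star,h^\star)=0$, which gives (7).

Fix the global phase by $c_0>0$, and use $c=(c_p)_{p\ne0}$ as coordinates. For $p\neq0$, we have $\widehat{|x|^2}(p)=c_p+\bar c_{-p}+O(\|c\|^2)$. The sum in (6) is therefore $O(\|c\|^2)$ for every $h$. At the minimizer of (7), the gradient vanishes and the Hessian has no mixed terms between $c$ and $h$. Its $h$ block is positive definite, because (7) is a quadratic with a unique minimizer.

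The second-order term in $c$ is

$$\sum_{p\ne0}\big(2D_p|c_p|^2+\kappa_p|c_p+\bar c_{-p}|^2\big)=\sum_{p\ne0}\zeta_p^HH_p\zeta_p,\qquad\zeta_p=(c_p,\bar c_{-p})^\top.$$

This proves the claim on $\mathbb S$. Tangent vectors to $\mathbb T$ satisfy $c_p+\bar c_{-p}=0$, and for them the form equals $\sum_{p\ne0}(D_p+D_{-p})|c_p|^2$. ∎

## Appendix D. Proofs of Theorems 4.2 and 4.3

For $K=1$, the minimizer of (7) is

$$t=\frac{r(q)+\gamma}{r(0)+\gamma}>0,$$

and the minimum is positive whenever $r(q)<r(0)$. Dividing $H_p$ by $t$ replaces $D_p$ and $\kappa_p$ by

$$\tilde D_p=r(q)-r(q+p),\qquad\tilde\kappa_p=t\Big(r(p)+\frac{\beta-2}N\Big).$$

If $\beta\ge2$, then $\tilde\kappa_p\ge0$. In that case $H_p\succ0$ follows from

$$\tilde D_p+\tilde D_{-p}>0,\qquad\tilde D_p\tilde D_{-p}+\tilde\kappa_p(\tilde D_p+\tilde D_{-p})>0.\tag{12}$$

**Proof of Theorem 4.2.** In units of $(2+2b)^{-2}$, the values of $r$ at $|p|=0,1,2,3$ are

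$$2+2b^2,\qquad b^2+2b,\qquad2b,\qquad1,$$

and $r$ vanishes elsewhere. Take $q=1$. In the same units,

$$\tilde D_1=b^2,\qquad\tilde D_{-1}=-(b^2-2b+2),\qquad\tilde D_{-2}=0,$$

and $\tilde D_p\ge b^2$ for every other $p\ne0$.

*Case 1.* We have $\tilde D_1+\tilde D_{-1}=2b-2>0$. Every other sum $\tilde D_p+\tilde D_{-p}$ is at least $b^2$, so Lemma 4.3 applies.

*Case 3.* For any $b>1$ and $\beta\ge2$, condition (12) holds for $p\ne\pm1$, since $\tilde\kappa_{\pm2}>0$. For $p=\pm1$ it reads

$$t\Big(b^2+2b+\frac{(\beta-2)(2+2b)^2}N\Big)(2b-2)>b^2(b^2-2b+2).\tag{13}$$

For $b=3$, we have $t=(15+64\gamma)/(20+64\gamma)\ge79/84$. The left side of (13) is at least $60t>56$, and the right side is $45$.

*Case 2.* First let $N=7$. Since $t\ge1/2$, the left side of (13) exceeds $\frac47b^2(b-1)(\beta-2)$. The hypothesis says that $(b-1)(\beta-2)\ge2(b^2-2b+2)$, so (13) holds.

For general $N$, let $\Sigma$ be the support of $x^\star$. On vectors supported on $\Sigma$, the function $\phi$ of Appendix B coincides with that of the flat problem with $N=7$. Consider (10) at $z=\sqrt t\,x_1$. The matrix $L$ does not couple $\Sigma$ to its complement, and it is diagonal on the complement. So $z$ is critical. The second-order term in a direction $v$ is that of the problem on $\Sigma$, plus $2\sum_{n\notin\Sigma}L(n,n)|v(n)|^2$.

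Since $r$ vanishes at the nonzero multiples of 7, we have $\frac17\sum_{n'\in\Sigma}W(n,n')=r(0)$. Also $t\ge(r(1)+1)/(r(0)+1)$. For $n\notin\Sigma$, therefore,

$$L(n,n)=t\,(r(0)+1)-1\ge r(1)>0.$$

*Uniqueness of the global minimizer.* In each case, $f=0$ and (4) force $h=1$ and $|x|=|x^\star|$. They also force $x(n)\overline{x(n')}=x^\star(n)\overline{x^\star(n')}$ whenever $W(n,n')\ne0$. For consecutive points of the support of $x^\star$, $W(n,n')$ is a positive multiple of $\cos^2(\theta/2)(2\cos\theta+b-1)^2$ with $0<\theta\le2\pi/7$. This is positive, so $x=x^\star$. ∎

**Proof of Theorem 4.3.** Put $\theta_\ell=2\pi\ell/N$, so that $r(p)=\frac1N\sum_{|\ell|\le L}w(\ell)\cos p\theta_\ell$. Since $w(1)>0$, we have $r(p)<r(0)$ for all $p\ne0$. Let $c=\cos(2\pi qL/N)$, which exceeds $1/\sqrt2$. Then $t\ge r(q)/r(0)\ge c$, and so $\tilde\kappa_p\ge c\,r(p)$.

Write $\tilde D_{\pm p}=\alpha\pm\alpha'$, where

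$$\alpha=\frac1N\sum_\ell w(\ell)\cos q\theta_\ell\,(1-\cos p\theta_\ell),\qquad\alpha'=\frac1N\sum_\ell w(\ell)\sin q\theta_\ell\sin p\theta_\ell .$$

Then $\alpha\ge c\,(r(0)-r(p))>0$. By the Cauchy–Schwarz inequality and $\sin^2=(1-\cos)(1+\cos)$,

$$\alpha'^2\le(1-c^2)\big(r(0)^2-r(p)^2\big).$$

The second expression in (12) is therefore

$$\alpha(\alpha+2\tilde\kappa_p)-\alpha'^2\ge(2c^2-1)\big(r(0)^2-r(p)^2\big)>0.\qquad∎$$

## Appendix E. Proof of Theorem 4.4

All the minimizers below have $x\in\mathbb T\subset\mathbb S$, so it suffices to work on $\mathbb S$. With $s=Bh$, we have $\rho_h(p)=s(-p)$.

*Part 1.* For $q=1$, (7) equals $\|s-e_{-1}\|^2+\gamma(\mathbf 1^\top s-1)^2$. Its unique minimizer in the subspace is $s=u$, with value $1/2$. There $D_{-2}=0$, and $D_p=1/2$ for every other $p\ne0$. Also $\kappa_p\ge0$ and $\kappa_{\pm2}\ge1/4$. Since $2\ne-2$ in $\mathbb Z_N$, every $H_p$ is positive definite.

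*Part 2.* Let $N=3M$ and $h=(\alpha,\eta)$. By (6) and (7) with $q=0$,

$$f=1+\|s\|^2-2\sum_ps(-p)|\hat\xi(p)|^2+\gamma(\mathbf 1^\top s-1)^2+\sum_{p\ne0}\kappa_p\big|\widehat{|x|^2}(p)\big|^2 .$$

Every $p\in\mathbb Z_N$ is a difference of two nonmultiples of 3, so $r_h(p)>0$ at $h=(0,1)$. For $h$ near $(0,1)$, all $\kappa_p$ are therefore positive. Moreover, $s$ attains its maximum $\eta/(2M)$ exactly at the nonmultiples of 3. Since $\|\hat\xi\|=1$, for these $h$ and every $x\in\mathbb S$,

$$f(x,h)\ge1-\frac1{2M}+\alpha^2+\frac{(\eta-1)^2}{2M}.$$

The value $1-1/(2M)>0$ is attained exactly when $h=(0,1)$, $x$ is flat, and $\hat\xi(p)=0$ whenever $3\mid p$.

The last condition says that $\xi(n)+\xi(n+M)+\xi(n+2M)=0$ for $0\le n<M$. Three numbers of equal modulus sum to zero exactly when they are a multiple of $(1,e^{2\pi\mathrm j/3},e^{-2\pi\mathrm j/3})$ or of its conjugate. Each of the $M$ triples thus has a free phase and two orientations. This gives $2^M$ disjoint tori. ∎

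## Appendix F. Proof of Theorem 5.1

Let $Q(X)=\lambda\|\mathcal A(X\circ h^\star)\|^2/\|h^\star\|^2$ and $E_{nn'}=e_ne_{n'}^\top$. Suppose that $\ell\ne0$ and $\nu>0$ satisfy $|\hat k_i^\star(\ell)|^2\le\nu\|k_i^\star\|_1^2$ for all $i$. By (3) and the nonnegativity of the kernels,

$$Q(E_{00}+E_{\ell\ell})-Q(E_{00}-E_{\ell\ell})=\frac{4\lambda N}{\|h^\star\|^2}\sum_i\|k_i^\star\|_1^2\,|d_i(0)d_i(\ell)|^2\ge\frac4\nu Q(E_{0\ell}).$$

Under TRIP, the left side is at most $4\delta_2$, while $Q(E_{0\ell})\ge1-\delta_2$. Hence $\delta_2\ge1/(1+\nu)$.

The choice $\nu=1$ is always allowed. If the kernels all equal $k^\star$, then $|\hat k^\star(\ell)|^2/\|k^\star\|_1^2$ has mean $\mu^\star$ over $\ell$ and is largest at $\ell=0$. Some $\ell\ne0$ then allows $\nu=\mu^\star$. ∎

## Appendix G. Proof of Theorem 5.2

By the strong law of large numbers, the coefficients of the polynomial $g$ converge almost surely to those of $f$. So $g\to f$ in $C^2$ on compact sets.

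*Part 1.* Since $Q_2\ge r(0)$ on $\mathbb S$, the critical points of $g$ have bounded $h$ for large $I$. Every limit point of SOCPs of $g$ is an SOCP of $f$, and hence is the ground truth. By (11), the Hessian of $f$ there is positive definite modulo the global phase. For large $I$, $g$ is therefore strictly convex on a fixed coordinate ball around the ground truth, and this ball contains all its SOCPs. The ground truth minimizes $g$, so it is the only critical point in the ball.

*Part 2.* Each listed minimizer or torus has arbitrarily small compact neighborhoods on which $f>0$, and on whose boundary $f$ exceeds its interior minimum. Both properties pass to $g$ by uniform convergence. ∎

## Appendix H. Proof of Theorem 5.3

We write $\lesssim$ for inequality up to a factor $C_0\log^{C_0}m$, where $C_0$ depends only on the mask law. By taking $C$ large, we may assume that these factors are at most $I^{1/100}$ and that $I$ exceeds any fixed constant.

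We use two published inequalities for independent random signs $\varepsilon_n$. First, for fixed symmetric $D\times D$ matrices $X_n$ [17, Theorem 4.1.1],

$$\mathbb E\Big\|\sum_n\varepsilon_nX_n\Big\|\le\Big(2\log(2D)\sum_n\|X_n\|^2\Big)^{1/2}.\tag{14}$$

Second, let $\psi_1,\dots,\psi_N\in\mathbb C^m$ be fixed, with $N\le m$, and let $\psi_{n,E}$ denote restriction to an index set $E$. Rudelson and Vershynin [15] proved that, for an absolute constant $C_1$,

$$\mathbb E\max_{|E|\le n_0}\Big\|\sum_n\varepsilon_n\psi_{n,E}\psi_{n,E}^H\Big\|\le C_1\sqrt{n_0}\,\log^2m\;\max_n\|\psi_n\|_\infty\;Y^{1/2},\tag{15}$$

where $Y=\max_{|E|\le n_0}\|\sum_n\psi_{n,E}\psi_{n,E}^H\|$.

**Coordinates.** Let $(x_1,h_1)$ be the spurious minimizer of $f$. For $\theta=(v,\tau)$ with $v\perp x_1$, set $G(\theta)=g(x_1+v,h_1+\tau)$. The map

$$\theta\mapsto\Big(\frac{x_1+v}{\|x_1+v\|},\ \|x_1+v\|^2(h_1+\tau)\Big)$$

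is a chart modulo the global phase. It preserves the loss, and its differential at zero is the identity. Hence $\nabla\mathbb EG(0)=0$, and

$$\mathbb EG(0)\ge c,\qquad\nabla^2\mathbb EG(0)\succeq c\,\mathrm{Id}\tag{16}$$

for an absolute constant $c>0$. Indeed, in Appendices D and E each $H_p$ dominates a member of a finite list of positive definite matrices that does not depend on $N$ or $\beta$. The bounds on the value and on the $h$ block follow from the first term of (7).

Define the arrays $U=(F(d_i\odot x_1))_i$ and $V=(F(d_i\odot v))_i$. Let $\|\cdot\|_m$ be the root-mean-square norm on such arrays, with inner product $\langle\cdot,\cdot\rangle_m$. Put $s=Bh_1$ and $\sigma=B\tau$. Both are supported on a fixed set $\Omega$ with $|\Omega|\le4$. Then $G=\|R_0+R_1+R_2\|_m^2$, where

$$\begin{aligned}R_0&=s\circledast|U|^2-y,\\R_1&=s\circledast2\operatorname{Re}(\bar UV)+\sigma\circledast|U|^2,\\R_2&=(s+\sigma)\circledast|V|^2+\sigma\circledast2\operatorname{Re}(\bar UV).\end{aligned}$$

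If $T$ is the second-order Taylor polynomial of $G$ at zero, then

$$G-T=2\langle R_0,\sigma\circledast|V|^2\rangle_m+\|R_1+R_2\|_m^2-\|R_1\|_m^2.\tag{17}$$

**Three events.**

(a) By subgaussian tail bounds, $\max_i\|d_i\|_\infty+\|U\|_\infty\lesssim1$ with probability at least $1-1/m$. On this event $\|V\|_m\lesssim\|v\|$. Also $\|R_0\|_\infty\lesssim1$, because $y$ is a blurred shift of $|U|^2$.

(b) The function $G$ is an average of $I$ i.i.d. terms. The value, gradient and Hessian of the $i$th term at zero have norm $O((1+\|d_i\|_\infty+\|U_i\|_\infty)^4)$, whose second moment is $\lesssim1$. Their averages therefore deviate from their means by $\lesssim I^{-1/2}$ in expectation. For the Hessian, this uses symmetrization and (14). By Markov's inequality, all three deviations are at most $I^{-2/5}$, except with probability $\lesssim I^{-1/10}$.

(c) The vectors $\psi_n(i,a)=N^{-1/2}d_i(n)\omega^{-an}$ are independent, and $\sum_n\mathbb E\psi_n\psi_n^H=\mathrm{Id}$. Take $n_0=\lfloor I^{-1/4}m\rfloor$. Symmetrization, (15) and the Cauchy–Schwarz inequality give

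$$\mathbb EY\lesssim1+(n_0/N)^{1/2}(\mathbb EY)^{1/2},$$

so $\mathbb EY\lesssim I^{3/4}$. Since $V=\sqrt N\sum_nv(n)\psi_n$, we have $\|1_EV\|_m^2\le(Y/I)\|v\|^2$ when $|E|\le n_0$. Thus, except with probability $\lesssim I^{-1/8}$,

$$\|1_EV\|_m^2\le I^{-1/8}\|v\|^2\quad\text{for all }v\text{ and all }|E|\le I^{-1/4}m.$$

The three events hold together with probability at least $1-I^{-1/12}$.

**The remainder.** Let $\|\theta\|\le\epsilon=I^{-1/3}$. Define

$$E_0=\{|V|>I^{-1/6}\},\qquad E_1=E_0+\Omega,\qquad E_2=E_1-\Omega,$$

with shifts taken within each image. By (a), all three sets have size $\lesssim I^{-1/3}m$. Event (c) then gives

$$\|1_{E_1}R_1\|_m^2\lesssim\|1_{E_2}V\|_m^2+\epsilon^2|E_1|/m\lesssim I^{-1/8}\epsilon^2 .$$

Outside $E_1$, the convolutions involve only entries with $|V|\le I^{-1/6}$. Hence $\|1_{E_1^c}R_2\|_m\lesssim I^{-1/6}\epsilon$. We also have $\|R_1\|_m\lesssim\epsilon$. Dropping the entries in $E_1$ yields

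$$\|R_1+R_2\|_m^2-\|R_1\|_m^2\ge-\|1_{E_1}R_1\|_m^2-2\|R_1\|_m\|1_{E_1^c}R_2\|_m .$$

The first term of (17) has magnitude $\lesssim\epsilon^3$. Altogether $G\ge T-I^{-1/9}\epsilon^2$. By (16) and (b),

$$G(\theta)\ge G(0)+\frac c4\|\theta\|^2-\big(I^{-1/15}+I^{-1/9}\big)\epsilon^2,\qquad G(0)\ge\frac c2 .$$

So $G$ is positive on the ball and exceeds $G(0)$ on its boundary. Its minimizer over the ball is an interior point, and hence a spurious local minimizer. The correlation bound follows from $x_1\perp x^\star$ and $\|v\|\le\epsilon$. ∎

## Appendix I. Proof of Theorem 5.4

For a matrix $X$, let $\alpha_X(\ell,\nu)=\sum_nX(n+\ell,n)\omega^{2\nu n}$. Applying Parseval's identity in the pixel index of (3) gives

$$g=\frac1N\sum_{i,\ell}|\alpha_{J_i}(\ell,i\ell)|^2 .\tag{18}$$

For $\ell\ne0$, the product $i\ell$ runs over $\mathbb Z_N$ as $i$ does.

*Part 1.* Here $J_i=J$ for all $i$. The terms with $\ell=0$ sum to $|\operatorname{tr}J|^2$. By Parseval's identity, the others sum to $\sum_{n\ne n'}|J(n,n')|^2$. This is (4) with $\beta=1$.

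*Part 2.* Let $X=hxx^H-x^\star x^{\star H}$ and $w(\nu)=|\hat s^\star(\nu)|^2=\cos^6(\pi\nu/N)$. Since $\widehat{P_is^\star}(\ell)=\hat s^\star(i\ell)$, (18) becomes

$$g=|\operatorname{tr}X|^2+\frac1N\sum_{\ell\ne0}\sum_\nu w(\nu)|\alpha_X(\ell,\nu)|^2 .$$

As $w>0$, the equation $g=0$ forces $X$ to be diagonal. For $N\ge3$, a rank-one matrix with nonzero entries is determined by its off-diagonal entries. So $X=0$, and the global minimizer is unique.

Let $\Phi(n,n')=\omega^{2nn'}/\sqrt N$. This matrix is unitary, and summing over $n$ shows that

$$|\alpha_{\Phi X\Phi^H}(\ell,\nu)|=|\alpha_X(-\nu,\ell)|.$$

The vector $\Phi x^\star$ is flat, by the quadratic Gauss sum. Let $f$ be the population risk for the field $\Phi x^\star$, with $\beta=2$ and $P_i=\mathrm{Id}$. By (4) and Parseval's identity,

$$f(\Phi x,h)=|\operatorname{tr}X|^2+\frac1N\sum_{\ell,\nu}w(\nu)|\alpha_X(\ell,\nu)|^2 .$$

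The two losses differ only in the terms with $\ell=0$. On $\mathbb S$, therefore,

$$g(x,h)=f(\Phi x,h)-\frac{(h-1)^2}N-h^2e(x),\qquad0\le e(x)\le\sum_n\Big(|x(n)|^2-\frac1N\Big)^2,$$

where $e$ is a polynomial.

Let $x^\circ=S_{(N+1)/2}\,x^\star$. Then $\Phi x^\circ$ is the tilt of $\Phi x^\star$ with $q=1$, so $x^\circ\perp x^\star$. Since $x^\circ$ is flat, $e$ and its gradient vanish there, and its Hessian has norm $O(1/N)$. The term $(h-1)^2/N$ replaces $\gamma=1$ by $\gamma'=1-1/N$ in (7).

By (6), $g$ has a critical point at $x^\circ$ with

$$h=\frac{15+64\gamma'}{20+64\gamma'}=\frac{79}{84}+O(1/N).$$

The value and Hessian there differ by $O(1/N)$ from those of the minimizer in Theorem 4.2(3) with $\beta=2$. By the uniform bounds (16), this point is a nondegenerate spurious local minimizer for large $N$. ∎
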